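# Exclusive Sparsity Norm Minimization with Overlapping Groups: The Limits of Cone Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Liu minimize objectives regularized by the exclusive sparsity norm at the rate $O(1/k^2)$, using one pass over the groups per iteration. When the groups overlap, the constant in this rate grows polynomially with the largest group size $b$. This paper asks how far any method built from such passes can improve it. 1) For the proximal problem, the fraction of the optimal decrease that $k$ passes can guarantee is $\Theta(\min\{1,k^2b^{-2/(k+1)}\})$ for all $k$ and $b$. 2) The effect of overlaps never wears off: for every $k\ge\log b$, the worst-case relative error is $\Omega(\log b/(k^2\log\log b))$, even if each feature lies in only two groups. 3) For any smooth convex loss, a deterministic algorithm attains the rate $O((\log b\log\log b)^2/k^2)$. Consequently, the smallest constant for which an $O(1/k^2)$ guarantee holds at every $k$ is $(\log b)^{2+o(1)}$.

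## 1 Introduction

Given a list $\mathcal G$ of groups $g\subseteq\{1,\dots,n\}$, which may overlap or repeat, the exclusive sparsity norm of $w\in\mathbb R^n$ is
$$\|w\|_e=\Big(\sum_{g\in\mathcal G}\|w_g\|_1^2\Big)^{1/2}.$$
It makes the features of each group compete. The associated optimization problem is
$$\min_w\ P(w):=f(w)+\frac\lambda2\|w\|_e^2,\tag{1}$$
where $\lambda>0$ and $f$ is convex with an $L$-Lipschitz gradient, $L>0$. We assume that a minimizer $w^*$ exists and measure errors against
$$\mathcal E:=L\|w^*\|^2+\lambda\|w^*\|_e^2 .$$
The case $f(w)=\frac12\|w-c\|^2$ is the *proximal problem*. There $\mathcal E$ is exactly twice the initial error $P(0)-P(w^*)$.

Huang and Liu (2015) give three FISTA algorithms based on cone projections.

- FISTA-LOCP requires disjoint groups. Its error after $k$ iterations is $O(\mathcal E/k^2)$, with an absolute constant.
- FISTA-PCP allows overlaps. Its guarantee is $O((L+\lambda\|Q\|)\|w^*\|^2/k^2)$, where $Q_{ij}$ counts the groups containing both $i$ and $j$. With groups of size $b$, this can exceed $\mathcal E/k^2$ by a factor of order $b$ or more.
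- FISTA-LICP solves the dual of the exclusive SVM, also with overlaps.

Each iteration makes one *pass*: every group processes the values of its members, and every feature combines the replies of its groups. Can a better method of this kind make overlapping groups as cheap as disjoint ones? We show that it cannot, and that the price is polylogarithmic in $b$.

First, we determine what a small number of passes can do. Put
$$R(k,b):=(k+1)^2\,b^{-2/(k+1)}.$$
On some proximal problem, no $k$-pass method obtains more than a fraction $16R(k,b)$ of the optimal decrease (Theorem 2). A simple algorithm always obtains a fraction $\frac1{64}\min\{1,R(k,b)\}$ (Theorem 4). Thus constant progress first becomes possible at $(1+o(1))\ln b/\ln\ln b$ passes.

Second, we show that the obstruction is more than a start-up cost. A different construction forces relative error $\Omega(\log b/(k^2\log\log b))$, however large $k$ is compared with $b$ (Theorem 3).

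Third, we solve (1) with error $O((\log b\log\log b)^2\mathcal E/k^2)$ after $k$ passes (Theorem 8). The constant does not depend on $n$, on $k$, or on the number of groups containing a feature. Among constants valid for all $k$, it is optimal up to a factor $O((\log\log b)^4)$.

**Notation**

- $b$ is an upper bound on the group sizes, and $\|\cdot\|$ is the $\ell_2$ norm.
- Absolute values, quotients and maxima of vectors are taken entrywise.
- $\{\!\{\cdot\}\!\}$ denotes a multiset.
- $\mathrm{kl}(x,z)=x\ln(x/z)-x+z$. Recall that $\mathrm{kl}(x,z)\ge(\sqrt x-\sqrt z)^2$.

**Organization** Section 2 discusses earlier work. Section 3 states the lower bounds, Section 4 gives the algorithms, and Section 5 concludes. The proofs are in the Supplemental Materials.

## 2 Related Work

Exclusive regularization was proposed for multi-task learning by Zhou et al. (2010). Kong et al. (2014) treat arbitrary groups by reweighting. The later solvers of Campbell and Allen (2017), Gregoratti et al. (2021) and Lin et al. (2023) concern disjoint groups.

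The proximal problem is a nonnegative least squares problem with nonnegative data. For this class, Diakonikolas et al. (2022) reach relative error $\varepsilon$ in $O(n\log n+n/\sqrt\varepsilon)$ sequential random coordinate steps. They note that the fair covering method of Diakonikolas et al. (2020) applies too, with a $\tilde O(1/\varepsilon)$ dependence. Diakonikolas and Kornowski (2026) study the oracle complexity of the related packing and covering linear programs.

The closest lower bound is due to Kuhn, Moscibroda and Wattenhofer (2016). On graphs of maximum degree $\Delta$, they show that $k$ rounds of local computation force an approximation ratio $\Omega(\Delta^{1/(k+1)}/k)$ for vertex cover, and they extend this to fractional matching. If edges are features and vertices are groups, an approximate proximal point yields an approximate fractional matching. So the order $\log b/\log\log b$ of our threshold, as a lower bound, already follows from their work, and we owe them the idea of hiding a useful class among layers of look-alikes. Theorem 2 squares their ratio, and Theorem 4 shows that the squared ratio is exact up to an absolute constant. For vertex cover, Bar-Yehuda et al. (2017) attain the threshold.

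The bound of Kuhn et al. gives nothing beyond that threshold. The classical chain construction (Nesterov, 2004) applies at every $k$, but does not grow with $b$. Theorem 3 combines the two mechanisms. Chang and Li (2023) prove $\Omega(\log n/\varepsilon)$ round lower bounds for integer problems, whereas (1) is convex.

Our algorithms use several known ingredients:

- the multiplicative update of Daube-Witherspoon and Muehllehner (1986), and logarithmic potentials as in Arimoto (1972) and Zhang (2011);
- accelerated dual averaging (Nesterov, 2005), and $\ell_p$ geometry with $p$ near $1$ (Nemirovski and Yudin, 1983);
- variational norms with bounded weights (McDonald et al., 2016);
- the factorization map used by Odell and Schlumprecht (1994), on which Lemma 6 is modeled.

## 3 Lower Bounds

### 3.1 Preliminary Results

For the proximal problem with $c\ne0$, put $M=I+\lambda Q$ and define the *gain*
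$$G(w):=2\big(P(0)-P(w)\big)=2\langle c,w\rangle-|w|^\top M|w|.$$
The *relative error* of $w$ is $1-G(w)/G(w^*)$.

**Lemma 1.** *In (1), $P(0)-P(w^*)\le\mathcal E/2$. For the proximal problem, $G(w^*)=\langle c,w^*\rangle=|w^*|^\top M|w^*|=\mathcal E$.*

We describe a pass by all the information it can carry. Feature $i$ starts with the history $\sigma_i^0=c_i$, and pass $t$ produces
$$\tau_g^t=\{\!\{\sigma_i^{t-1}:i\in g\}\!\},\qquad \sigma_i^t=\big(\sigma_i^{t-1},\{\!\{\tau_g^t:g\ni i\}\!\}\big).$$
A ***$k$-pass method*** outputs $w_i=\Psi(\sigma_i^k)$ for some function $\Psi$. For a general loss, it may also evaluate $\nabla f$ between passes. In the proximal problem this is an entrywise operation and adds nothing.

Our lower bounds let $\Psi$ depend on the whole instance. Step sizes, line searches, inner products and all other global scalars are therefore free. Multiplication by $Q$ takes one pass. So does a cone projection in every group followed by a sum at every feature.

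The model thus includes the three algorithms of Huang and Liu, ADMM with one copy of the variables per group, and reweighting, all started from a constant vector. It does not include sequential coordinate descent or matrix factorization.

### 3.2 Few Passes: Nested Groups

**Theorem 2.** *For all integers $k,b\ge1$, there is a proximal problem with $c=\mathbf 1$, $\lambda=1$, at most $b^2$ features and at most $b^3$ groups of size at most $b$, on which every $k$-pass method satisfies*
$$G(w)\le16\,R(k,b)\,G(w^*).$$

The instance has one useful class of features and $k+1$ classes of decoys. A decoy shares many groups with other decoys and so yields little gain. Each pass exposes only one more class, and after $k$ passes the useful class still looks like the last class of decoys.

### 3.3 Many Passes: Nested Chains

**Theorem 3.** *Let $k\ge h\ge1$ be integers and let $b\ge2(16h)^h$. There is a proximal problem with groups of size at most $b$, and each feature in exactly two groups, on which every $k$-pass method has relative error at least*
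$$\frac{h}{51200\,k^2}.$$

One can take $h=(1+o(1))\ln b/\ln\ln b$. The instance is an $h$-dimensional grid of chains of length $K=\Theta(k/h)$. The ends of each chain are disguised, so a group must learn its $h$ coordinates one after another. Until most groups have done so, the relative error is $\Omega(1/(hK^2))$.

### 3.4 Exclusive SVM and Randomized Methods

Both theorems hold for the exclusive SVM with a single sample,
$$S(w)=\max(1-\gamma\langle c,w\rangle,0)+\tfrac12\|w\|^2+\tfrac\lambda2\|w\|_e^2,$$
where $\gamma>0$ and $\gamma^2\langle c,w^*\rangle\le1$. Indeed, $S(0)-S(w)\le\frac{\gamma^2}2G(w/\gamma)$, with equality at $w=\gamma w^*$.

They also hold in expectation, on larger instances, for message-passing algorithms with identifiers and private random bits. Replace the feature–group incidence graph by a lift of girth greater than $4k$. Every finite graph has such a lift (Kuhn et al., 2016, Section 3.2). Lifting preserves histories and multiplies the gain of every lifted vector by the same factor.

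The radius-$2k$ neighborhood of feature $i$ is now a tree determined by $\sigma_i^k$. With uniformly random identifiers, $\mathbb Ew_i$ therefore depends only on $\sigma_i^k$. Finally, $\mathbb EG(w)\le G(\mathbb Ew)$ by concavity.

## 4 Optimization

### 4.1 Proximal Problem: Accumulated Reweighting

By symmetry of signs we may assume $c\ge0$. The following algorithm adds up reweighting iterates and retires each feature once its groups are sufficiently loaded.

> **Algorithm 1**
>
> 1. Set $z^0=\mathbf 1$ and $Y^0=0$.
> 2. For $t=1,\dots,k$, compute $Mz^{t-1}$ in one pass and set
> $$z_i^t=\begin{cases}c_iz_i^{t-1}/(Mz^{t-1})_i&\text{if }c_i>0\text{ and }(MY^{t-1})_i\le c_i/2,\\0&\text{otherwise,}\end{cases}\qquad Y^t=Y^{t-1}+z^t.$$
> 3. Return $w=Y^k/2$.

The vector $MY^{t-1}$ is a sum of products already computed, so it needs no extra pass.

**Theorem 4.** *Algorithm 1 satisfies $G(w)\ge\frac1{64}\min\{1,R(k,b)\}\,G(w^*)$.*

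### 4.2 Smooth Loss with Overlapping Groups: Accelerated Reweighting

We start from the splitting of Huang and Liu. Write $x=[w_+;w_-]\in\mathbb R_+^{2n}$, let each group contain both copies of its members, and put
$$F(x)=f(w_+-w_-)+\frac\lambda2\sum_g(\mathbf 1^\top x_g)^2,\qquad \|v\|_\circ^2=2L\|v\|^2+\lambda\sum_g(\mathbf 1^\top v_g)^2 .$$
Then $P(w_+-w_-)\le F(x)$, with equality when $w_+$ and $w_-$ have disjoint supports. Also,
$$F(x+v)\le F(x)+\langle\nabla F(x),v\rangle+\tfrac12\|v\|_\circ^2.\tag{2}$$

We replace the Euclidean projection by a step adapted to the groups. Set
$$\delta=\frac1{4b},\quad\kappa=\log_2(4b),\quad r=1+\frac1{3\kappa},\quad q=\frac{5r}{r-1}=15\kappa+5,\quad p=\frac q{q-1}.$$
For $a\in\{1,r\}$ and a vector $z$ with at most $2b$ entries, define
$$\varphi_a(z)=\frac12\min\Big\{\sum_i\frac{z_i^2}{\eta_i}\ :\ \eta_i\ge\delta,\ \sum_i\eta_i^{a/(2-a)}\le1\Big\}.$$
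For $z\neq0$, the KKT conditions give the minimizer
$$\eta_i^{(a)}(z)=\max\{\delta,(|z_i|/t_a)^{2-a}\},\tag{3}$$
where $t_a>0$ makes the last constraint tight. One sort finds $t_a$. For $z=0$ take $\eta_i^{(a)}=\delta$. Now let
$$\psi(z)=L\|z\|^2+\lambda\sum_g\big(\varphi_1(z_g)+\varphi_r(z_g)\big),\qquad \omega_i(z)=2L+\lambda\sum_{g\ni i}\Big(\frac1{\eta_i^{(1)}(z_g)}+\frac1{\eta_i^{(r)}(z_g)}\Big).$$
One pass computes $\omega(z)$. The term $\varphi_1$ supplies the curvature needed for acceleration, and $\varphi_r$ makes reweighting converge linearly.

**Lemma 5.** *The function $\psi$ is convex and differentiable, with $\nabla_i\psi(z)=\omega_i(z)z_i$. Let $D(x,z)=\psi(x)-\psi(z)-\langle\nabla\psi(z),x-z\rangle$ and $\chi_a(t)=(t^a-1)/a-t+1$. For all $x,z\ge0$:*

*(a) $\psi(x)\le\frac12\sum_i\omega_i(z)x_i^2$, with equality at $x=z$.*

*(b) $\psi(x)\le L\|x\|^2+2\lambda\sum_g\|x_g\|_1^2$.*

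*(c) $D(x,z)\ge\frac12\|x-z\|_\circ^2$.*

*(d) $D(x,z)\ge\sum_{z_i>0}\omega_i(z)z_i^2\,\chi_p(x_i/z_i)\ge\frac1q\sum_{z_i>0}\nabla_i\psi(z)\,\mathrm{kl}(x_i,z_i)$.*

The next lemma compares $D$ with a squared distance. It permits warm starts, which keep factors of $\log k$ out of the rate.

**Lemma 6.** *Let $\Xi(x)_i=\sqrt{x_i\nabla_i\psi(x)}$. For all $x,z\ge0$,*
$$D(x,z)\le\|\Xi(x)-\Xi(z)\|^2\le2q\,D(x,z).$$

**Lemma 7.** *Let $\theta\ge0$, let $\hat z$ minimize $\psi-\langle\theta,\cdot\rangle$, and put $T_\theta(z)=\theta/\omega(z)$. For all $z\ge0$ and $j\ge0$,*
$$D\big(T_\theta^{\,j+1}(z),\hat z\big)\le q^2e^{-j/q}D(z,\hat z).$$

> **Algorithm 2**
>
> Set $J=1+\lceil q\ln(30q^3)\rceil$ and $y_0=z_0=s_0=0$. For $t=1,2,\dots$:
>
> 1. $x_t=\frac{t-1}{t+1}y_{t-1}+\frac2{t+1}z_{t-1}$.
> 2. $s_t=s_{t-1}-\frac t8\nabla F(x_t)$ and $\theta_t=\max(s_t,0)$.
> 3. $z_t=T_{\theta_t}^{\,J}(z_{t-1})$.
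> 4. $y_t=\frac{t-1}{t+1}y_{t-1}+\frac2{t+1}z_t$.
> 5. Write $y_t=[w_+;w_-]$ and output $w_t=w_+-w_-$.

An iteration uses one gradient of $f$ and $J+1=O(\log b\log\log b)$ passes. A pass costs $O(n+\kappa\sum_g|g|)$ operations, counting real powers as operations.

**Theorem 8.** *Algorithm 2 satisfies $P(w_t)-P(w^*)\le32\mathcal E/(t(t+1))$. With the convention $w_0=0$, its error after any number $k\ge1$ of passes is at most $64(J+1)^2\mathcal E/k^2$.*

**Corollary 9.** *Let $C(b)$ be the infimum of all $C$ such that, for every $k$, some $k$-pass method has error at most $C\mathcal E/k^2$ on every instance of (1) with groups of size at most $b$. Then*
$$\Big(\frac12-o(1)\Big)\Big(\frac{\ln b}{\ln\ln b}\Big)^2\le C(b)\le O\big((\log b\log\log b)^2\big).$$

## 5 Conclusion

The polynomial dependence on the group size in the rate of FISTA-PCP can be reduced to $(\log b)^{2+o(1)}$. No method based on passes can reduce it further uniformly in $k$. For the proximal problem, the guaranteed gain is now known up to an absolute constant for all $k$ and $b$.

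Two gaps remain. The bounds of Corollary 9 differ by a factor $O((\log\log b)^4)$. For fixed $b$ and $k\to\infty$, we locate the best constant only between the orders $\log b/\log\log b$ and $(\log b\log\log b)^2$.

## Supplemental Materials: Proofs

### Proof of Lemma 1

On $t\ge0$, the function $t\mapsto P(tw^*)$ has an $\mathcal E$-Lipschitz derivative that vanishes at $t=1$. This gives the first claim. For the proximal problem, $G(tw^*)=2t\langle c,w^*\rangle-t^2\mathcal E$ is largest at $t=1$, which gives the second. ∎

### Proof of Theorem 2

Put $h=k+1$. The claim is trivial unless $b^{2/h}>16h^2$, so assume this. Let $x=(b/2)^{1/h}$ and $\beta=\lfloor x\rfloor$. Then $x^2\ge b^{2/h}/2>8h^2\ge32$, and hence
$$\beta\ge2h,\qquad2\beta^h\le b,\qquad(\beta-\tfrac12)^2\ge(x-\tfrac32)^2\ge x^2/2\ge b^{2/h}/4.\tag{4}$$

*Parameters.* Let $\nu_0=\nu_1=1$ and $\nu_t=2(\beta-1)\beta^{t-2}$ for $t\ge2$. For $1\le s\le h$ put
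$$A_s=\{0\}\cup\{t:1\le t\le s-2\},\qquad W_s=\sum_{t\in A_s}\nu_t,\qquad\rho_s=\frac{2\beta^s-W_s}{\nu_s}.$$
Then $W_1=W_2=1$ and $W_s=2\beta^{s-3}$ for $s\ge3$. Thus
$$\rho_1=2\beta-1,\qquad\rho_2=\beta+1+\frac1{2(\beta-1)},\qquad\rho_s=\beta+1+\frac1\beta\quad(s\ge3).$$
Define $a_1=\beta^h$, and define $a_2,\dots,a_{h+1}$ by
$$a_1+\dots+a_{s+1}=\rho_sa_s.\tag{5}$$
We get $a_2=2(\beta-1)a_1$ and $a_3=\beta a_2$. Each later step divides by $\beta$ once, so all these numbers are integers.

For $s\ge2$ we have $a_{s+1}=(\rho_s-1)a_s-\sum_{t<s}a_t$. Induction gives $\sum_{t<s}a_t\le a_s$ and $(\beta-1)a_s\le a_{s+1}\le(\beta+1)a_s$.

Put $\mu=\beta^{1-h}$ and $\mu_s=2\beta^s/a_s$. Then $\mu_1=2\mu$ and $\mu_2=\mu\beta/(\beta-1)$. Since $(1-1/\beta)^h\ge\frac12$, the growth bounds imply
$$\mu/2\le\mu_s\le2\mu\qquad(1\le s\le h).\tag{6}$$

*The instance.* There are feature classes $I_0,\dots,I_h$ with $|I_t|=2\beta^h\nu_t$, and group classes $\mathcal G_1,\dots,\mathcal G_h$ with $|\mathcal G_s|=2\beta^sa_s=\mu_sa_s^2$. A group in $\mathcal G_s$ contains

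- $\nu_t\beta^{h-s}$ features of $I_t$ for each $t\in A_s$, and
- $(2\beta^s-W_s)\beta^{h-s}$ features of $I_s$.

Successive groups take successive cyclic intervals of each class, so each class is covered evenly. Counting incidences, a feature of $I_t$ lies in $a_s$ groups of $\mathcal G_s$ if $t\in A_s$, in $\rho_sa_s$ groups if $t=s$, and in none otherwise.

Every group has size $2\beta^h\le b$. There are $4\beta^{2h-1}\le b^2$ features. By (6), there are $\sum_s4\beta^{2s}/\mu_s\le16\beta^{3h-1}\le b^3$ groups.

*Histories.* All incidence counts depend only on the classes, so the members of a class always share a history. We claim that after $h-j$ passes, all features of $I_0\cup\dots\cup I_j$ share a history. This holds for $j=h$ because $c=\mathbf 1$.

Suppose it holds for some $j\ge2$. The groups of $\mathcal G_1\cup\dots\cup\mathcal G_j$ have equal sizes and contain only features of $I_0\cup\dots\cup I_j$. They therefore all receive the same multiset in the next pass.

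Take a feature of $I_t$ with $t\le j-1$. It lies in $a_s$ groups of $\mathcal G_s$ for each $s>j$. It also lies in exactly $a_1+\dots+a_j$ groups of $\mathcal G_1\cup\dots\cup\mathcal G_j$. This is immediate for $t=0$. For $t\ge1$ the count is $\rho_ta_t+\sum_{s=t+2}^ja_s$, and (5) applies. So all these features receive the same replies, which proves the claim for $j-1$.

Taking $j=1$, every $k$-pass output $w$ is constant on $I_0\cup I_1$.

*Gains.* Let $X_t=\|w_{I_t}\|_1$. Since $|I_0|=|I_1|$, we have $X_0=X_1$. By Cauchy–Schwarz,
$$\sum_{g\in\mathcal G_s}\|w_g\|_1^2\ge\frac{(\rho_sa_sX_s)^2}{|\mathcal G_s|}=\frac{\rho_s^2X_s^2}{\mu_s}.$$
Maximizing over each $X_s$ separately and using (6),
$$G(w)\le4X_1+2\sum_{s=2}^hX_s-\sum_{s=1}^h\frac{\rho_s^2X_s^2}{\mu_s}\le\frac{4\mu_1}{\rho_1^2}+\sum_{s=2}^h\frac{\mu_s}{\rho_s^2}\le\frac{2\mu h}{(\beta-\frac12)^2}.$$

On the other hand, spreading mass $X$ evenly over $I_0$ alone has gain
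$$2X-X^2\Big(\frac1{|I_0|}+\sum_{s=1}^h\frac1{\mu_s}\Big)\ge2X-\frac{2h}\mu X^2.$$
Here we used (6) and $1/|I_0|+1/\mu_1\le1/\mu$. Hence $G(w^*)\ge\mu/(2h)$. By (4),
$$\frac{G(w)}{G(w^*)}\le\frac{4h^2}{(\beta-\frac12)^2}\le16h^2b^{-2/h}.\qquad∎$$

### Proof of Theorem 3

Put $\beta=16h$, $K=4\lceil k/h\rceil$ and $D_s=2\beta^{s-1}$. Note that $4\le K\le8k/h$.

*The instance.* We build bipartite multigraphs $B_0,\dots,B_h$. Each has a pairing $v\leftrightarrow\bar v$ between left and right vertices of equal degree. The graph $B_0$ is a single edge whose ends are paired. All later copies of this edge are called *base edges*.

The graph $B_s$ has a vertex $(j,i,v)$ for each $1\le j\le\beta$, $1\le i\le K$ and $v\in B_{s-1}$. It also has *hubs*: $(0,v)$ for each left $v$, and $(K+1,v)$ for each right $v$. We read $(j,0,v)$ and $(j,K+1,v)$ as these hubs, for every $j$. Each vertex inherits the side of $v$. The edges are as follows.

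- Each *slice* $(j,i,\cdot)$ with $1\le i\le K$ is a copy of $B_{s-1}$.
- For each $j$, each $0\le i\le K$ and each left $v$, a *bundle* of $D_s-\deg_{B_{s-1}}(v)$ parallel edges joins $(j,i,v)$ to $(j,i+1,\bar v)$.

Pair $(j,i,v)$ with $(j,i,\bar v)$, and pair $(0,v)$ with $(K+1,\bar v)$. Hubs have degree $\beta(D_s-\deg v)$, and all other vertices have degree $D_s$. By induction, paired vertices have equal degrees, all degrees in $B_s$ lie in $[1,D_{s+1})$, and all bundles are nonempty.

The features are the edges of $B_h$. Each of its $N$ vertices gives the group of its incident edges, which has size less than $2\beta^h\le b$. Set $\lambda=400hK^2$ and $c=2\lambda\mathbf 1$. In terms of the *loads* $y_v=\sum_{e\ni v}|w_e|$,
$$G(w)\le\lambda N-\lambda\sum_v(y_v-1)^2-\|w\|^2,\tag{7}$$
with equality for $w\ge0$.

Each $B_s$ has a nonnegative edge weighting with all loads equal to $1$. Given one for $B_{s-1}$, multiply it by $1-1/\beta$ in every slice and give every new bundle total weight $1/\beta$. Such a weighting of $B_h$ has $\|w\|^2\le\|w\|_1=N/2$. Therefore
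$$\lambda N-N/2\le G(w^*)\le\lambda N.\tag{8}$$

*Histories.* Reading off the indices $i$ gives each vertex of $B_s$ a word $(i_s,\dots,i_1)$. Its partner has the same word with $0$ and $K+1$ interchanged. Give a letter $i$ the cost $d(i)=\min(i,K+1-i)$.

Let the label $\ell_t(v)$ consist of the side of $v$ and the longest prefix of its word with total cost less than $t$. For $t=0$ the prefix is empty. Then $\ell_t(v)$ determines $\ell_{t'}(v)$ and $\ell_{t'}(\bar v)$ for all $t'\le t$.

We claim that in $B_s$, the label $\ell_{t+1}(z)$ determines the multiset of labels $\ell_t$ of the neighbors of $z$, counted with edge multiplicity. This is clear for $s=0$. For $s\ge1$, let $z=(j,i,v)$.

- Suppose the prefix in $\ell_{t+1}(z)$ is empty. Then $d(i)\ge t+1$, so $z$ is not a hub and has degree $D_s$. The first letter of each neighbor costs at least $t$, so all neighbors have empty prefixes at time $t$.
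- Otherwise $\ell_{t+1}(z)$ consists of $i$ and $\ell_u(v)$, where $u=t+1-d(i)\ge1$. By induction this determines $\deg v$ and the labels $\ell_{u-1}$ of the neighbors of $v$. It hence determines the labels $\ell_t$ of the neighbors within the slice, if there is one. The other edges lead to vertices $(\cdot,i',\bar v)$, where $i'=i\pm1$ according to the side. Their number is determined by $i$ and $\deg v$. Their label is determined by $i'$ and $\ell_u(\bar v)$, because $t-d(i')\le u$.

This proves the claim. By induction on $t$, the multiset $\tau_v^t$ is a function of $\ell_t(v)$, and the history $\sigma_e^t$ of an edge is a function of the labels $\ell_t$ of its ends.

Call a left vertex of $B_h$ *good* if its word lies in $\{1,\dots,K\}^h$ and has total cost at least $k+1$. A good vertex has exactly one base edge, which leads to a right vertex with the same word. It also has an edge to a right vertex whose word differs only in having $i_1+1$ in place of $i_1$.

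Both of these words cost at least $k$, so the two right vertices have the same label $\ell_k$. A $k$-pass method therefore gives the two edges equal values. Thus at least half of the load of each good vertex lies on non-base edges. No edge has two good ends, so
$$\sum_{e\text{ non-base}}|w_e|\ge\frac12\sum_{v\text{ good}}y_v.\tag{9}$$

*A dual certificate.* Define
$$\phi(v)=\pm\sum_{s=1}^h\Big(i_s-\frac{K+1}2\Big),$$
with the plus sign for right vertices. The two ends of a base edge have $\phi$-sum $0$. Along any other edge, read from left to right, one letter increases by $1$ and no letter decreases, so the $\phi$-sum is at least $1$. With $\phi'=\phi-\frac12\mathbf 1_{\rm good}$, inequality (9) gives
$$\sum_v\phi'(v)y_v\ge0.\tag{10}$$

Now choose a vertex uniformly at random. Given its side, its letters are independent. Each is the hub letter with probability $1/(\beta K+1)$ and is otherwise uniform on $\{1,\dots,K\}$.

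The probability of having no hub letter is at least $1-h/(\beta K)\ge63/64$. Given this event, the total cost is symmetric about $h(K+2)/4>k$. Hence
$$\Pr(\text{good})\ge\tfrac12\cdot\tfrac{63}{64}\cdot\tfrac12>0.24.$$

On either side, $\phi$ is a sum of $h$ independent terms with the same distribution. Each has absolute value at most $(K+1)/2$ and mean $\frac{K+1}{2(\beta K+1)}\in[0,1/\beta]$. Consequently,
$$\mathbb E\phi'\le\frac1{16}-0.12\le-\frac1{20},\qquad(\mathbb E\phi'^2)^{1/2}\le\sqrt h\,\frac{K+1}2+\frac1{16}+\frac12\le\sqrt h\,K.$$
By (10) and Cauchy–Schwarz,
$$\frac1{20}\le\mathbb E[\phi'(y-1)]\le\sqrt h\,K\,\big(\mathbb E(y-1)^2\big)^{1/2}.$$
So $\mathbb E(y-1)^2\ge1/\lambda$, and (7) gives $G(w)\le\lambda N-N$. By (8), the relative error is at least
$$\frac1{2\lambda}=\frac1{800hK^2}\ge\frac h{51200k^2}.\qquad∎$$

### Proof of Theorem 4

Write $u=w^*\ge0$ and $Y=Y^k$. Since $MY^t$ is nondecreasing in $t$, a retired feature stays retired, and all divisions in the algorithm are well defined.

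For $z\ge0$ and $x$ supported in the support of $z$, the inequality $2x_ix_j\le x_i^2z_j/z_i+x_j^2z_i/z_j$ gives
$$x^\top Mx\le\sum_{z_i>0}x_i^2(Mz)_i/z_i.$$
Hence $(z^t)^\top Mz^t\le\langle c,z^t\rangle$. The retirement rule gives $2(z^t)^\top MY^{t-1}\le\langle c,z^t\rangle$. Summing over $t$ yields $Y^\top MY\le2\langle c,Y\rangle$.

Define $a>0$ by $\langle c,Y\rangle=a^2\mathcal E/8$. Then
$$G(Y/2)\ge\tfrac12\langle c,Y\rangle=a^2\mathcal E/16.$$
If $a\ge\frac12$ we are done, so assume $a<\frac12$.

By Lemma 1, $\pi_i=c_iu_i/\mathcal E$ is a probability distribution. Cauchy–Schwarz for the form $M$ gives
$$\sum_{\pi_i>0}\pi_i\frac{(MY)_i}{c_i}=\frac{u^\top MY}{\mathcal E}\le\frac a2.$$
By Markov's inequality, the set $A=\{i:\pi_i>0,\ (MY)_i\le ac_i\}$ has $\pi(A)\ge\frac12$. No feature of $A$ is ever retired.

If $u_i>0$, optimality gives $c_i=(Mu)_i\ge M_{ii}u_i$. Also $(M\mathbf 1)_i\le bM_{ii}$, so $z_i^1\ge u_i/b$. For $i\in A$, the AM–GM inequality now gives
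$$z_i^k=z_i^1\prod_{t=1}^{k-1}\frac{c_i}{(Mz^t)_i}\ge\frac{u_i}b\Big(\frac{k-1}a\Big)^{k-1},$$
with the convention $0^0=1$. Therefore
$$\frac{a^2}8\ge\frac{\langle c,z^k\rangle}{\mathcal E}\ge\frac1{2b}\Big(\frac{k-1}a\Big)^{k-1},\qquad\text{so}\qquad b\,a^{k+1}\ge4(k-1)^{k-1}\ge\Big(\frac{k+1}2\Big)^{k+1}.$$
The last inequality is obvious for $k=1$. For $k\ge2$ it is AM–GM applied to $k-1$ copies of $1/(k-1)$ and two copies of $\frac12$. Thus $a^2\ge R(k,b)/4$, as required. ∎

### Proof of Lemma 5

Each $\varphi_a$ is a partial minimum of a jointly convex function, so $\psi$ is convex.

(a) Keep the weights that are optimal at $z$. The resulting quadratic lies above $\psi$ and touches it at $z$. Since $\psi$ is convex, it is differentiable at $z$ with the same gradient.

(b) For $x_g\ne0$, the weights $\eta_i=\delta+x_i/(2\|x_g\|_1)$ sum to at most $1$, so they are feasible for both values of $a$. They give $\varphi_a(x_g)\le\|x_g\|_1^2$.

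(c) By (3), the nonnegative orthant splits into finitely many polyhedral regions, on each of which
$$2\varphi_1(z)=\frac{(\mathbf 1^\top z_S)^2}{1-\delta|S^c|}+\frac{\|z_{S^c}\|^2}\delta$$
for a fixed set $S$. By Cauchy–Schwarz, the second derivative of this expression for $\varphi_1$ in a direction $v$ is at least $(\mathbf 1^\top v)^2$. The function $\varphi_1$ is continuously differentiable, so we may integrate along the segment from $z_g$ to $x_g$. Summing over groups and adding the term $L\|\cdot\|^2$ gives (c).

(d) We first show that, within one group,
$$\eta_i^{(r)}\le4\eta_i^{(1)}.\tag{11}$$
This is clear if $\eta_i^{(r)}=\delta$. Otherwise $z\ne0$, and the tight constraints in (3) give
$$1\le\tfrac12+\|z\|_1/t_1,\qquad t_r\ge\|z\|_r\ge\delta^{r-1}\|z\|_1.$$
Put $u=z_i/t_r$. Since $u^{2-r}>\delta$ and $r\le\frac32$, we have $u\ge\delta^2$. Hence
$$\eta_i^{(r)}=u\cdot u^{-(r-1)}\le\delta^{-3(r-1)}\frac{z_i}{\|z\|_1}=\frac{2z_i}{\|z\|_1}\le\frac{4z_i}{t_1}\le4\eta_i^{(1)}.$$

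Next substitute $v_i=z_i^r$ and $\zeta_i=\eta_i^{r/(2-r)}$ in the definition of $\varphi_r$. The constraints become linear, and $z_i^2/\eta_i=\zeta_i(v_i/\zeta_i)^{2/r}$ is jointly convex. Thus $\varphi_r$ is convex as a function of $v$.

Deleting the entries of $x$ outside the support of $z$ can only lower $\varphi_r(x)$. The tangent inequality in the variables $v$, on that support, therefore gives
$$\varphi_r(x)-\varphi_r(z)-\langle\nabla\varphi_r(z),x-z\rangle\ge\sum_{z_i>0}\frac{z_i^2}{\eta_i^{(r)}}\,\chi_r(x_i/z_i).$$
The term $L\|\cdot\|^2$ contributes at least $\sum_{z_i>0}2Lz_i^2\chi_2(x_i/z_i)$ to $D(x,z)$. The terms $\varphi_1$ contribute a nonnegative amount.

Finally, the quantity
$$\frac a{a-1}\chi_a(t)=\frac{t^a-t}{a-1}-t+1$$
is nondecreasing in $a>1$ and tends to $\mathrm{kl}(t,1)$ as $a\downarrow1$. Since $p<r<2$ and $q=5r/(r-1)$, we obtain
$$\chi_r\ge5\chi_p,\qquad\chi_2\ge\chi_p,\qquad q\chi_p(t)\ge\mathrm{kl}(t,1).$$
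By (11), $5/\eta_i^{(r)}\ge1/\eta_i^{(1)}+1/\eta_i^{(r)}$. Summing the contributions proves (d). ∎

### Proof of Lemma 6

Let $\alpha=\nabla\psi(x)$ and $\gamma=\nabla\psi(z)$. Both are nonnegative. By AM–GM,
$$D(x,z)\le D(x,z)+D(z,x)=\sum_i(\alpha_i-\gamma_i)(x_i-z_i)\le\sum_i\big(\sqrt{\alpha_ix_i}-\sqrt{\gamma_iz_i}\big)^2.$$

For the other direction, $D(x,z)$ is the amount by which $\psi-\langle\gamma,\cdot\rangle$ at $x$ exceeds its minimum. Minimizing the quadratic upper bound of Lemma 5(a), taken at $x$, shows that
$$2D(x,z)\ge\sum_i\frac{(\alpha_i-\gamma_i)^2}{\omega_i(x)}\ge\sum_ix_i(\sqrt{\alpha_i}-\sqrt{\gamma_i})^2.$$
Lemma 5(d) gives $qD(x,z)\ge\sum_i\gamma_i(\sqrt{x_i}-\sqrt{z_i})^2$. Moreover,
$$\Xi(x)_i-\Xi(z)_i=\sqrt{x_i}(\sqrt{\alpha_i}-\sqrt{\gamma_i})+\sqrt{\gamma_i}(\sqrt{x_i}-\sqrt{z_i}).$$
Hence $\|\Xi(x)-\Xi(z)\|^2\le(\sqrt2+\sqrt q)^2D(x,z)\le2qD(x,z)$, since $q\ge35$. ∎

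### Proof of Lemma 7

Write $T=T_\theta$. We have $\nabla\psi(\hat z)=\theta$, so $\hat z=T(\hat z)\ge0$ and $\langle\theta,\hat z\rangle=2\psi(\hat z)$. Put
$$\Gamma(z)=D(z,\hat z)=\psi(z)-\langle\theta,z\rangle+\psi(\hat z).$$
Lemma 5(a) gives $\Gamma(Tz)\le\Gamma(z)$ and $2\psi(Tz)\le\langle\theta,Tz\rangle$. Since $\Gamma(Tz)\ge0$, the latter implies
$$\psi(Tz)\le\psi(\hat z).\tag{12}$$

All weights $\eta_i$ lie in $[\delta,1]$, so each $\omega_i$ varies by a factor of at most $1/\delta$. Thus every point $z$ in the range of $T$ has the same support as $\theta$ and satisfies $z\ge\delta\hat z$. For such $z$, with sums over this support, define
$$U(z)=\sum_i\theta_i\hat z_i\ln\frac{\hat z_i}{z_i},\qquad H(z)=U(z)+\psi(z)-\psi(\hat z)=\Gamma(z)+\sum_i\theta_i\,\mathrm{kl}(\hat z_i,z_i).$$

For $t\ge\frac12$, comparing second derivatives gives $\mathrm{kl}(1,t)\le2\,\mathrm{kl}(t,1)$. For $\delta\le t\le\frac12$, we have $\mathrm{kl}(1,t)\le\kappa$ and $\mathrm{kl}(t,1)\ge\frac18$. In both cases $\mathrm{kl}(1,t)\le(q-1)\,\mathrm{kl}(t,1)$. Lemma 5(d), applied to $D(z,\hat z)$, now yields
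$$\Gamma(z)\le H(z)\le q^2\Gamma(z).\tag{13}$$

Let $\gamma=\nabla\psi(z)$, so that $(Tz)_i=z_i\theta_i/\gamma_i$. Using $\ln t\le t-1$,
$$U(Tz)-(2-p)U(z)=\sum_i\theta_i\hat z_i\ln\Big[\frac{\gamma_i}{\theta_i}\Big(\frac{\hat z_i}{z_i}\Big)^{p-1}\Big]\le\sum_i\gamma_iz_i\Big(\frac{\hat z_i}{z_i}\Big)^p-2\psi(\hat z).$$
The first inequality of Lemma 5(d), applied to $D(\hat z,z)$, rearranges to
$$\sum_i\gamma_iz_i(\hat z_i/z_i)^p\le2\psi(z)+p\big(\psi(\hat z)-\psi(z)\big).$$
Together with (12), these give
$$H(Tz)\le U(Tz)\le(2-p)H(z)\le e^{-1/q}H(z).$$

Starting from any $z\ge0$, the first application of $T$ does not increase $\Gamma$. The next $j$ applications contract $H$, and (13) completes the proof. ∎

### Proof of Theorem 8

Put $a_t=t/8$ and $A_t=\sum_{j\le t}a_j=t(t+1)/16$. Then $a_t/A_t=2/(t+1)$ and $a_t^2/A_t\le\frac14$. Define
$$l_t(z)=F(x_t)+\langle\nabla F(x_t),z-x_t\rangle,\qquad\Phi_t=\psi+\sum_{j\le t}a_jl_j,\qquad\Phi_t^*=\min_{z\ge0}\Phi_t(z).$$
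Let $\hat z_t$ minimize $\psi-\langle\theta_t,\cdot\rangle$, with $\theta_0=0$. Both $\hat z_t$ and $z_t$ vanish wherever $\theta_t$ does. Hence, for $z\ge0$,
$$\Phi_t(z)-\Phi_t^*=D(z,\hat z_t)+\langle\theta_t-s_t,z\rangle\ge D(z,\hat z_t),$$
with equality at $z=z_t$. Write $\Gamma_t=D(z_t,\hat z_t)$ and $\Delta_t=D(z_t,\hat z_{t-1})$. Then
$$\Phi_t^*=\Phi_t(z_t)-\Gamma_t\ge\Phi_{t-1}^*+\Delta_t+a_tl_t(z_t)-\Gamma_t.\tag{14}$$

By Lemma 7 and the choice of $J$, we have $\Gamma_t\le D(z_{t-1},\hat z_t)/(30q)$. Apply Lemma 6 and the triangle inequality along the points $z_{t-1},\hat z_{t-1},z_t,\hat z_t$. This gives
$$D(z_{t-1},\hat z_t)\le6q(\Gamma_{t-1}+\Delta_t+\Gamma_t),$$
and therefore
$$\Gamma_t\le\tfrac14(\Gamma_{t-1}+\Delta_t).\tag{15}$$

By Lemma 5(c), $\frac12\|z_t-z_{t-1}\|_\circ^2\le2(\Gamma_{t-1}+\Delta_t)$. Also $y_t-x_t=(a_t/A_t)(z_t-z_{t-1})$. So (2) and convexity give
$$A_tF(y_t)\le A_{t-1}F(y_{t-1})+a_tl_t(z_t)+\tfrac12(\Gamma_{t-1}+\Delta_t).\tag{16}$$

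Let $V_t=A_tF(y_t)+\Gamma_t-\Phi_t^*$, so that $V_0=0$. By (14), (16) and then (15),
$$V_t-V_{t-1}\le2\Gamma_t-\tfrac12(\Gamma_{t-1}+\Delta_t)\le0.$$

Take $u=[\max(w^*,0);\max(-w^*,0)]$. Then $F(u)=P(w^*)$, and $\psi(u)\le2\mathcal E$ by Lemma 5(b). Thus
$$A_tP(w_t)\le A_tF(y_t)\le\Phi_t^*\le\Phi_t(u)\le2\mathcal E+A_tP(w^*),$$
which is the first claim.

With $k$ passes, the algorithm completes $t=\lfloor k/(J+1)\rfloor$ iterations. If $t\ge1$, then $t(t+1)\ge k^2/(2(J+1)^2)$. If $t=0$, the second claim follows from Lemma 1. ∎

### Proof of Corollary 9

The upper bound is Theorem 8. For the lower bound, take $k+1=\lfloor\ln b/\ln\ln b\rfloor$. Then $b^{2/(k+1)}\ge(\ln b)^2$, so $R(k,b)\le(\ln\ln b)^{-2}$. By Theorem 2 and Lemma 1, some instance forces error $(\frac12-o(1))\mathcal E$. Hence $C(b)\ge(\frac12-o(1))k^2$. ∎
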